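# A short proof that $k$-means has a linear time $(1+\varepsilon)$-approximation for fixed $k$ and $\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Sabharwal and Sen showed that a $(1+\varepsilon)$-approximate $k$-means solution for $n$ points in $\mathbb R^d$ can be found, with constant probability, in time $O(2^{(k/\varepsilon)^{O(1)}}nd)$. We give a short, self-contained proof of this theorem. The algorithm repeats $k$-means++ seeding, with each center taken to be the average of $\lceil 4/\varepsilon\rceil$ samples. The analysis exchanges optimal centers for sampled ones without increasing a single potential.

## 1. Introduction

Clustering asks for a few representatives that describe a large data set well. In the *$k$-means problem*, the data is a set $P$ of $n$ points in $\mathbb R^d$. We seek a set $C\subset\mathbb R^d$ of at most $k$ centers that minimizes
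$$\sum_{p\in P}\operatorname{dist}(p,C)^2,$$
where $\operatorname{dist}(p,C)$ is the Euclidean distance from $p$ to its nearest center.

Exact optimization is NP-hard already for two centers. Kumar, Sabharwal and Sen [13] proved that a randomized algorithm can nevertheless come within a factor $1+\varepsilon$ of the optimum in time $O(2^{(k/\varepsilon)^{O(1)}}nd)$. For fixed $k$ and $\varepsilon$, this is proportional to the time needed to read the input. The purpose of this paper is to simplify the proof of their theorem.

### 1.1. Related work

Inaba et al. [10] observed that the average of $O(1/\varepsilon)$ uniform samples is likely to be a good center for one cluster. With several clusters, the difficulty is to obtain samples from the small ones. The schemes of Bădoiu et al. [5] and de la Vega et al. [8] have an extra factor $\log^{O(k)}n$ in their running times. Kumar et al. [13] removed it. They reduce to *irreducible* instances, where dropping a center noticeably raises the cost, and then interleave sampling with pruning. Ackermann et al. [2] sharpened the analysis to $2^{\tilde O(k/\varepsilon)}nd$.

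Feldman et al. [9] used coresets to make the exponential term additive. Cohen-Addad et al. [7] showed that the exponent $k/\varepsilon$ is essentially optimal, under a hypothesis about vertex cover on expanders.

Closer to this paper is the work on *$D^2$-sampling* [4, 14], which draws a point with probability proportional to its current cost. Jaiswal, Kumar and Sen [11] used it in place of pruning, and Bhattacharya et al. [6] extended their method to constrained clustering.

Jaiswal, Kumar and Yadav [12] removed irreducibility from the analysis of [11]. Theirs is the simplest earlier proof that we know, and the closest to ours. Beyond the lemma of Inaba et al., it has three stages.

1. It finds an expensive optimal cluster that has not yet been handled (their Lemma 1).
2. It splits this cluster at a threshold on the sampling probability, and bounds the extra cost of ignoring the points below the threshold (Lemmas 2 and 3).
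3. It uses a Chernoff bound and a coupling to show that a large sample contains a uniform sample of the other points (Lemmas 4 and 5). The algorithm finds this subsample by recursively trying all subsets.

### 1.2. Our contributions

We prove the theorem of [13] for every input and every $0<\varepsilon\le1$. The success probability is at least $1-1/e$, and the algorithm uses $2^{O((k/\varepsilon)\log(2k/\varepsilon))}nd$ arithmetic operations (Theorem 3.3). This bound was already known [2, 12]; the contribution is the proof.

We do not track the optimal clusters. Instead we consider a mixed solution, made of the centers found so far and the optimal centers not yet replaced. In this solution, *distances to the optimal centers are stretched by a factor $1+\alpha$*, where $\alpha=\varepsilon/4$. The stretch has two effects.

- The points that still prefer a given optimal center all have comparable sampling probabilities, by the triangle inequality.
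- A sampled center is not stretched. The saving from using it pays for its sampling error.

Stage 2 above therefore disappears, since there are no improbable points to separate and pay for. Stage 1 remains as a pigeonhole step. We replace stage 3 by a count of tuples, asking only that the entire sample be good. The algorithm then needs neither recursion nor subset enumeration.

Several ingredients come from earlier work. Taking centroids of $D^2$-samples is due to [11]. The observation that a new center need only serve part of an optimal cluster is due to [12]. The alternative that either the current solution is good or sampling is likely to help appears in [3, 12]. Points that are noticeably closer to the optimum than to the current solution are the *witnesses* of Abbasi et al. [1], who also use the fact that such points carry a significant share of the cost. What we add is the stretched potential, which turns these ideas into one exchange argument.

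## 2. Preliminaries

For finite sets $Q,C\subset\mathbb R^d$, write
$$\Delta(Q,C)=\sum_{q\in Q}\operatorname{dist}(q,C)^2,$$
with $\operatorname{dist}(q,\emptyset)=\infty$. We abbreviate $\Delta(Q,\{x\})$ to $\Delta(Q,x)$. The optimal $k$-means cost of $P$ is denoted by $\Delta_k(P)$.

A *$D^2$-sample with respect to $C$* is a random point of $P$ that equals $p$ with probability $\operatorname{dist}(p,C)^2/\Delta(P,C)$. If $C=\emptyset$ or $\Delta(P,C)=0$, it is a uniformly random point of $P$.

### 2.1. Sampling for the 1-means problem

We need one fact about a single center, and we include its standard proof.

**Lemma 2.1** (Inaba et al. [10]). *Let $Q\subset\mathbb R^d$ be finite and nonempty, let $c\in\mathbb R^d$, and let $m\ge1$ be an integer. For at least half of the tuples in $Q^m$, the average $y$ of the tuple satisfies*
$$\Delta(Q,y)\le(1+2/m)\,\Delta(Q,c).$$

*Proof.* Let $\mu$ be the centroid of $Q$. Expanding squares gives, for every $x$,
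$$\Delta(Q,x)=\Delta(Q,\mu)+|Q|\,\|x-\mu\|^2. \tag{1}$$
For a uniformly random tuple, $y-\mu$ is the average of $m$ independent vectors of mean zero, each with expected squared norm $\Delta(Q,\mu)/|Q|$. Hence $|Q|\,\|y-\mu\|^2$ has expectation $\Delta(Q,\mu)/m$. By Markov's inequality it is at most twice this value with probability at least $1/2$. In that event, (1) gives $\Delta(Q,y)\le(1+2/m)\Delta(Q,\mu)\le(1+2/m)\Delta(Q,c)$. $\square$

## 3. Approximating $k$-means in linear time

### 3.1. Outline

The algorithm builds a set $C$, adding one center per round. The analysis maintains a second set $K$, which starts as an optimal solution. Unless $C$ is already good enough, we find a center $c\in K$ such that each point it serves has a fair chance of being sampled. By Lemma 2.1, the next center may then take the place of $c$. After $k$ such exchanges $K$ is empty, so $C$ is good on its own.

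### 3.2. The algorithm

For $0<\varepsilon\le1$, set
$$\alpha=\frac{\varepsilon}{4},\qquad m=\Big\lceil\frac1\alpha\Big\rceil,\qquad \beta=\frac{\alpha^3}{32k},\qquad \gamma=\frac{\beta^m}{2}.$$
The algorithm runs the procedure of Figure 1 independently $\lceil\gamma^{-k}\rceil$ times and outputs the cheapest result.

> **Procedure Seed**$(P,k,m)$
>
> 1. Set $C=\emptyset$.
> 2. Repeat $k$ times: draw $m$ independent $D^2$-samples with respect to $C$, and add their average to $C$.
> 3. Return $C$.

**Figure 1. One run of the algorithm.**

### 3.3. Correctness and running time

**Theorem 3.1.** *With probability at least $\gamma^k$, Seed returns a set $C$ with $\Delta(P,C)\le(1+\alpha)^3\Delta_k(P)$.*

*Proof.* Put $B=(1+\alpha)^2\Delta_k(P)$, and define
$$\Phi(C,K)=\sum_{p\in P}\min\big\{\operatorname{dist}(p,C),\ (1+\alpha)\operatorname{dist}(p,K)\big\}^2 .$$
Consider the following property of the set $C$ after $i$ rounds.

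> **Invariant.** Either (a) $\Delta(P,C)\le(1+\alpha)B$, or (b) $\Phi(C,K)\le B$ for some set $K$ of at most $k-i$ points.

For $i=0$, (b) holds with $K$ an optimal solution. For $i=k$, (b) implies (a) because $K$ is empty, and (a) is the desired conclusion. Once (a) holds it continues to hold, since adding a center cannot raise the cost.

So fix an outcome of the first $i<k$ rounds for which (a) fails and (b) holds with a set $K$. It suffices to show that (b) holds after the next round with probability at least $\gamma$.

Call $p\in P$ a *witness* if $\operatorname{dist}(p,C)>(1+\alpha)\operatorname{dist}(p,K)$. Assign each witness to a nearest point of $K$, and let $Q_c$ be the set of witnesses assigned to $c\in K$.

**Claim 3.2.** *There is a nonempty set $Q=Q_c$ such that a $D^2$-sample equals each $q\in Q$ with probability at least $\beta/|Q|$.*

*Proof.* If $C=\emptyset$, every point is a witness and sampling is uniform. The largest $Q_c$ has at least $n/k$ points, and so it satisfies the claim.

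Otherwise, the non-witnesses contribute their full cost $\operatorname{dist}(p,C)^2$ to $\Phi(C,K)$. Their total cost is therefore at most $B$, which is less than $\Delta(P,C)/(1+\alpha)$ because (a) fails. The witnesses thus carry at least a fraction $\alpha/(1+\alpha)\ge\alpha/2$ of $\Delta(P,C)$. Hence some $Q=Q_c$ satisfies
$$\Delta(Q,C)\ \ge\ \frac{\alpha}{2k}\,\Delta(P,C)\ >\ 0. \tag{2}$$
Any $p,q\in Q$ are witnesses assigned to $c$, so
$$\operatorname{dist}(p,C)\ \le\ \|p-c\|+\|c-q\|+\operatorname{dist}(q,C)\ \le\ \frac{\operatorname{dist}(p,C)}{1+\alpha}+2\operatorname{dist}(q,C).$$
It follows that $\operatorname{dist}(q,C)\ge\frac\alpha4\operatorname{dist}(p,C)$. Squaring, averaging over $p\in Q$, and applying (2) gives
$$\operatorname{dist}(q,C)^2\ \ge\ \frac{\alpha^2}{16}\cdot\frac{\Delta(Q,C)}{|Q|}\ \ge\ \frac{\beta}{|Q|}\,\Delta(P,C).$$
This proves the claim. $\square$

By the claim, the next round draws each tuple in $Q^m$ with probability at least $(\beta/|Q|)^m$. By Lemma 2.1, at least $|Q|^m/2$ of these tuples have an average $y$ with
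$$\Delta(Q,y)\ \le\ (1+2\alpha)\,\Delta(Q,c)\ \le\ (1+\alpha)^2\Delta(Q,c). \tag{3}$$
So the new center $y$ satisfies (3) with probability at least $\beta^m/2=\gamma$.

In this event, consider how $\Phi$ changes when we add $y$ to $C$ and delete $c$ from $K$. The points of $Q$ contributed exactly $(1+\alpha)^2\Delta(Q,c)$ before, and they contribute at most $\Delta(Q,y)$ now. For every other point, the minimum was attained at a center in $C$ or in $K\setminus\{c\}$, and that center is still available. Therefore
$$\Phi(C\cup\{y\},K\setminus\{c\})\le\Phi(C,K)\le B,$$
which is (b) after $i+1$ rounds. $\square$

The main theorem follows by repetition.

**Theorem 3.3.** *Given $n$ points $P\subset\mathbb R^d$, an integer $k\ge1$ and $0<\varepsilon\le1$, the algorithm outputs at most $k$ centers. With probability at least $1-1/e$, their cost is at most $(1+\varepsilon)\Delta_k(P)$. With unit-cost real arithmetic, the running time is*
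$$2^{O((k/\varepsilon)\log(2k/\varepsilon))}\,nd,$$
*and in particular $O(2^{(k/\varepsilon)^{O(1)}}nd)$.*

*Proof.* We have $(1+\varepsilon/4)^3\le1+\varepsilon$. By Theorem 3.1, the probability that all runs fail is at most $(1-\gamma^k)^{\lceil\gamma^{-k}\rceil}\le1/e$.

Within a run, store the $n$ values $\operatorname{dist}(p,C)^2$. Drawing a sample takes $O(n)$ time, forming an average takes $O(md)$ time, and updating the stored values for a new center takes $O(nd)$ time. One run, including the evaluation of its cost, thus takes $O(kmnd)$ time. The number of runs is
$$\lceil\gamma^{-k}\rceil=\Big\lceil 2^k\,(2048k/\varepsilon^3)^{k\lceil4/\varepsilon\rceil}\Big\rceil=2^{O((k/\varepsilon)\log(2k/\varepsilon))}. \qquad\square$$

## 4. Concluding remarks

The algorithm of [13] samples only uniformly, and ours can be implemented in the same way. When $0<\Delta(P,C)<\infty$, form a list with $\lceil n\operatorname{dist}(p,C)^2/\Delta(P,C)\rceil$ copies of each point $p$. The list has at most $2n$ entries and can be built by counting in $O(n)$ time. A uniform entry equals $p$ with at least half of its $D^2$-probability. The proof uses only lower bounds on these probabilities, so it applies with $\beta/2$ in place of $\beta$.

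Euclidean geometry enters the proof of Theorem 3.1 only through Lemma 2.1; the rest uses just the triangle inequality. The argument does rely on each point being free to use its nearest center. It therefore does not recover the results of [6] on constrained clustering.
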